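# Adaptive Reference Governors for Constrained Linear Systems with Input-Dependent Lipschitz Uncertainties: Guarantees and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops a sampled-data adaptive reference governor for linear systems with state and input constraints. The matched uncertainty may depend on time, on the state and on the control input. The $\mathcal L_1$ reference governor of Zhao, Kolmanovsky and Hovakimyan needs an uncertainty that is independent of the input and smaller than the actuator range. We replace both requirements by knowledge of a set inside the convex hull of the effective inputs that the plant can produce. A bound and Lipschitz constants for the uncertainty must be known, but the control directions need not be. The full state is sampled with period $T$ and error at most $\eta$, and bounded unmatched disturbances are allowed. Given a feasible initial command and an explicit sample time condition, the constraints hold at all times.

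With $m$ inputs and no unmatched disturbance, any small input margin $\mu$ above a constant multiple of $T^{1/(m+1)}+\eta^{1/(m+2)}$ yields a state tube of order $T\mu^{1-m}+\eta\mu^{-m}$. No deterministic controller improves either order if the uncertainty may drift in time, its Lipschitz bound in the input exceeds one, and the known set is a polytope inside the actuator range with a vertex attained at an interior equilibrium. For input-independent matched uncertainties and exact measurements, the tightening beyond the uncertainty bound is $O(T)$.

## I. Introduction

Actuator limits and safety envelopes must be respected even when the plant model is inaccurate. A reference governor (RG) enforces such constraints by altering the command sent to an existing closed loop [2]. To use an RG under uncertainty, one can add a compensator that keeps the plant in a tube around a nominal model, and then govern that model under tightened constraints. Zhao, Kolmanovsky and Hovakimyan [1, Theorem 4] proved that this works with an $\mathcal L_1$ adaptive controller and a matched uncertainty $f(t,x)$.

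That theorem presumes that the effect of the input is known exactly. Dead zones, loss of effectiveness, coupling between actuators and control reversal all violate this premise. This paper extends the theorem to such plants and studies how much tightening they require.

### A. Related Work

**Uncertainty compensation under constraints:** The construction of [1] has been carried over to model predictive control (MPC) and to unmatched uncertainties [3], [4]. The matched term there is still independent of the input, and its bound is subtracted from the input range. Uncertainty cancellation with a known parametric structure is studied in [6], and an RG is combined with dynamic mode adaptive control in [7]. Standard $\mathcal L_1$ theory admits an uncertain input gain, but uses prior information on its sign [5].

**Unknown control effects:** Nussbaum-type adaptive and funnel controllers handle unknown control directions through large gains [8]. Myopic control learns control-affine dynamics from short test inputs [9]. The closest qualitative antecedent comes from differential games. Kryazhimskii [11] and Serkov [12] combined reconstruction of the disturbance with extremal shift [10]. Under compactness constraints on the disturbance, they recover the value of an informed controller in the limit of fine sampling. To our knowledge, the orders established below are new.

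**Borrowed techniques:** The tube architecture and the first-exit argument follow [1]. Our accumulated input error is a discrete integral sliding variable [14], and we steer it with Blackwell's inequality [13]. The search rules adapt optimistic partitioning [15] and nonuniform covering [16], with restarts against drift as in [19]. Optimism for vector targets appears in [17], and charging exploration against a stability margin appears in [18]. The lower bound adapts the bump-function method of information-based complexity [20].

### B. Contributions

First, we prove constraint satisfaction and uniform tracking bounds for Lipschitz uncertainties $f(t,x,u)$ (Theorem 2). The theorem needs a known authority set, a sample time condition and a feasible initial command. Second, we show that the resulting input margin and state tube have the best possible orders among deterministic controllers, under the additional conditions of Assumption 4 (Theorem 3 and Corollary 3). Third, in the setting of [1], we reduce the certified excess input tightening from order at least $\sqrt T$ to $O(T)$ (Corollary 2, with the terms of comparison in Remark 3).

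Relative to [1], [3] and [4], the framework has the following features:

- The map from commanded to effective input need not be known, affine, monotone or invertible.
- The bound on the uncertainty may exceed the actuator range.
- The controller uses noisy samples and a zero-order hold, while its guarantees hold in continuous time.

Section II states the problem, and Section III gives an overview and preliminaries. Section IV constructs the compensator, which Section V integrates with the RG. Section VI proves the lower bounds, and Section VII gives an example. The lemmas are proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced norm. $\Omega(\rho)$ is the closed Euclidean ball of radius $\rho$ about the origin. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$, and $s_+=\max\{s,0\}$. Constants in $O(\cdot)$ may depend on the problem data, including $m$, but not on $T$, $\eta$ or the margins.

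## II. Problem Statement

We study the plant
$$\dot x=Ax+B\big(u+f(t,x,u)\big)+d(t),\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The matrix $B$ has full column rank and pseudo-inverse $B^\dagger$. The unmatched disturbance $d$ is measurable, with values in a known compact set $\mathcal D\subset\ker B^\dagger$ containing $0$. We call $g(t,x,u)\triangleq u+f(t,x,u)$ the *effective input*. The constraints are
$$x(t)\in\mathcal X,\quad u(t)\in\mathcal U,\qquad\forall t\ge0, \tag{2}$$
where $\mathcal X$ and $\mathcal U$ are convex compact neighborhoods of the origin.

The controller receives $\hat x_k=x(kT)+\nu_k$, where $\|\nu_k\|\le\eta$. It also knows a point $x_0$ with $\|x(0)-x_0\|\le\eta$. Baseline gains $K_x,K_v$, with $A_m\triangleq A+BK_x$ Hurwitz, define the nominal system
$$\dot x_{\rm n}=Ax_{\rm n}+Bu_{\rm n},\quad u_{\rm n}=K_xx_{\rm n}+K_vv,\quad y_{\rm n}=Cx_{\rm n},\quad x_{\rm n}(0)=x_0. \tag{3}$$

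*The task is to generate a command $v$ that follows a desired reference $r$ as far as the constraints permit, together with an input $u$ that enforces (2) and keeps (1) close to (3).*

**Assumption 1.** The function $f$ is continuous. There are known constants $l,L_x,L,b\ge0$ such that, for $t,t'\ge0$, $x,x'\in\mathcal X$ and $u,u'\in\mathcal U$,
$$\|f(t,x,u)-f(t',x',u')\|\le l|t-t'|+L_x\|x-x'\|+L\|u-u'\|,\qquad \|f(t,x,u)\|\le b .$$

**Assumption 2.** A convex compact *authority set* $\mathcal W$ is known such that
$$\mathcal W\subset\operatorname{conv}g(t,x,\mathcal U),\qquad\forall t\ge0,\ x\in\mathcal X .$$

*Remark 1.* The setting of [1] has $L=0$, $\eta=0$ and $\mathcal D=\{0\}$, with $f$ taking values in a known symmetric box $\mathcal F$. Assumption 2 then holds with $\mathcal W=\mathcal U\ominus\mathcal F$. In general, Assumption 2 specifies which effects are available on average, without specifying which inputs produce them.

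The error $e\triangleq x-x_{\rm n}$ satisfies
$$B^\dagger\Big(e(t')-e(t)-A\int_t^{t'}e\,ds\Big)=\int_t^{t'}\big(g(s,x,u)-u_{\rm n}\big)\,ds. \tag{4}$$
It follows that authority along the nominal motion is necessary, even for a controller that knows $f$.

**Lemma 1.** *Let $f$ be continuous, and let $v$ be piecewise constant and right-continuous. If $\mathcal U$-valued inputs can make $\sup_{[0,t_1]}\|e\|$ arbitrarily small, then $u_{\rm n}(t)\in\operatorname{conv}g(t,x_{\rm n}(t),\mathcal U)$ for all $t\in[0,t_1)$.*

## III. Overview and Preliminaries

### A. Overview of the Framework

The compensator measures the effective input over each sampling interval and accumulates its difference from the baseline input. It then applies the input that could reduce this accumulated error the most, given what is still unknown about $f$. A poor outcome improves its knowledge of $f$, which limits the total cost of such outcomes. An input margin $\delta$ repays this cost before drift makes the knowledge obsolete.

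The RG acts only on (3). It enforces
$$x_{\rm n}(t)\in\mathcal X_{\rm n},\quad u_{\rm n}(t)\in\mathcal U_{\rm n},\qquad\forall t\ge0, \tag{5}$$
for tightened sets specified in Section V.

### B. Reference Governor for the Nominal System

Let $T_d$ be an integer multiple of $T$. Call a closed set $\mathcal O$ of command–state pairs *admissible* if it has the following property. For each $(v,x)\in\mathcal O$, the response of (3) from $x$ under the constant command $v$ satisfies the inclusions in (5) on $[0,T_d]$, and $(v,x_{\rm n}(T_d))\in\mathcal O$.

The largest admissible set consists of all pairs whose constant-command response satisfies (5). For finitely determined inner approximations, see [21] and [1, Section III-B].

Starting from $(v_0,x_0)\in\mathcal O$, the scalar RG [22] applies, on $[jT_d,(j+1)T_d)$ for $j\ge1$,
$$v_j=v_{j-1}+\kappa_j\big(r(jT_d)-v_{j-1}\big). \tag{6}$$
Here $\kappa_j$ is the largest number in $[0,1]$ for which $(v_j,x_{\rm n}(jT_d))\in\mathcal O$. Admissibility makes $\kappa_j=0$ feasible at every step. Hence (6) is well defined and (5) holds.

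## IV. Adaptive Compensator and Uniform Performance Bounds

### A. Compensator Architecture

Let $\bar Q\supset\mathcal U$ be a closed cube of diameter $D$, and define
$$G\triangleq\max_{\mathcal U}\|u\|+b,\qquad M\triangleq2G,\qquad V\triangleq\max_{\mathcal X}\|Ax\|+\|B\|G+\max_{\mathcal D}\|d\|,$$
$$\lambda\triangleq l+L_xV,\qquad \varepsilon\triangleq\|B^\dagger A\|(VT+\eta)+2\|B^\dagger\|\eta/T .$$
While $x\in\mathcal X$, we have $\|\dot x\|\le V$ and $\|g-w\|\le M$ for every $w\in\mathcal W$.

Choose a margin $\delta\in(0,M]$ and set
$$N\triangleq1+\big\lfloor2(32LD/\delta)^m\big\rfloor,\qquad R\triangleq\begin{cases}M,&m=1\text{ or }L=0,\\ M^2/\delta,&\text{otherwise.}\end{cases}$$
The **sample time condition** is
$$\theta\triangleq\lambda NT+\varepsilon\le\delta/12. \tag{7}$$

The command $v$ and the input $u=u_k$ are constant on each interval $[kT,(k+1)T)$. The **baseline input** and the **estimation law** are
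$$w_k=K_x\hat x_k+K_vv(kT),\qquad \hat g_k=B^\dagger\Big(\frac{\hat x_{k+1}-\hat x_k}{T}-A\hat x_k\Big). \tag{8}$$
The **accumulated error** is given by $z_0=0$ and $z_{k+1}=z_k+\hat g_k-w_k$.

Steps are grouped into *epochs* $\{jN,\dots,(j+1)N-1\}$. The **control law** is one of the following two algorithms.

**Algorithm 1 (for $m\ge2$ or $L=0$).** Keep a list of closed cubes covering $\mathcal U$. Each cube $Q$ has a label $\sigma(Q)$, which estimates $f$ on $Q$, and a radius $\gamma(Q)\triangleq2L\operatorname{diam}Q$. At step $k$:

1. If an epoch begins, reset the list to $\{\bar Q\}$. Otherwise, replace $Q_{k-1}$ by its $2^m$ subcubes of half the side length.
2. Give each newly inserted cube the label $\hat g_{k-1}-u_{k-1}$, or $0$ if $k=0$.
3. Choose a listed cube $Q_k$ and an input $u_k\in Q_k\cap\mathcal U$ that jointly minimize
$$\|z_k+u+\sigma(Q)-w_k\|-\gamma(Q).$$

For each cube that meets $\mathcal U$, step 3 is a projection onto a convex set.

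**Algorithm 2 (for $m=1$ and $L>0$).** Write $\mathcal W=[w^-,w^+]$. When an epoch begins, set $\pi^+=\max\mathcal U$ and $\pi^-=\min\mathcal U$. At step $k$:

1. If $z_k\le0$, apply $u_k=\pi^+$. Then decrease $\pi^+$ by $s_k/L$, where $s_k=(w^+-\theta-\hat g_k)_+$.
2. If $z_k>0$, apply $u_k=\pi^-$. Then increase $\pi^-$ by $s_k/L$, where $s_k=(\hat g_k-\theta-w^-)_+$.

Both pointers are clipped to $\mathcal U$.

### B. Uniform Performance Bounds

Write $g_k(u)\triangleq g(kT,x(kT),u)$. The first lemma bounds the estimation error, and the second bounds the accumulated error.

**Lemma 2.** *Let Assumption 1 hold, and let $x(t)\in\mathcal X$ on $[0,KT]$. For $0\le i<K$, we have $\|\hat g_i\|\le G+\varepsilon$. If also $0\le k\le K$ and $i+1-N\le k\le i+N$, then $\|\hat g_i-g_k(u_i)\|\le\theta$.*

**Lemma 3.** *Let Assumptions 1 and 2 and condition (7) hold. Suppose that $x(t)\in\mathcal X$ on $[0,KT]$ and that*
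$$\{w_k\}\oplus\Omega(\delta)\subset\mathcal W \tag{9}$$
*for all $k<K$. Then $\|z_k\|\le R+\delta/2+N\delta/4$ for all $k\le K$.*

Let $\mathcal S$ be the closure of the set of states reachable from $0$ by $\dot e=A_me+d$, with $d(t)\in\mathcal D$. This set is compact and contains $0$. It equals $\{0\}$ when $\mathcal D=\{0\}$. Define
$$c_1\triangleq\|B\|+\int_0^\infty\|A_me^{A_mt}B\|\,dt,\qquad c_2\triangleq\sup_{t\ge0}\|e^{A_mt}\|+\int_0^\infty\|e^{A_mt}BB^\dagger A_m\|\,dt,$$
$$\rho\triangleq c_1T\big(R+M+\delta+N\delta/4\big)+c_2(VT+\eta). \tag{10}$$

**Theorem 1.** *Let Assumptions 1 and 2 and condition (7) hold. Suppose that $x(t)\in\mathcal X$ on $[0,t_1]$ and that (9) holds whenever $kT<t_1$. Then $e(t_1)\in\mathcal S\oplus\operatorname{int}\Omega(\rho)$.*

*Proof.* Let $\hat x(t)$ and $w(t)$ be the held versions of $\hat x_k$ and $w_k$. Then $\|\hat x-x\|\le VT+\eta$ on $[0,t_1]$. Put
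$$\zeta(t)\triangleq B^\dagger\big(x(t)-x(0)\big)-\int_0^t(B^\dagger A\hat x+w)\,ds .$$
Summing (8) and using (1) gives
$$\zeta(kT)=Tz_k-B^\dagger(\nu_k-\nu_0),\qquad \dot\zeta=g-w+B^\dagger A(x-\hat x).$$
For $t\le t_1$ in $(kT,(k+1)T]$, Lemma 3 and $\varepsilon\le\delta/12$ therefore yield
$$\|\zeta(t)\|\le T(\|z_k\|+M+\varepsilon)\le T\big(R+M+7\delta/12+N\delta/4\big).$$

Since $B^\dagger A+K_x=B^\dagger A_m$, the error obeys
$$\dot e=A_me+B\dot\zeta+BB^\dagger A_m(\hat x-x)+d .$$
Integrating the $\dot\zeta$ term by parts, with $\zeta(0)=0$, we obtain
$$e(t)=e^{A_mt}e(0)+B\zeta(t)+\int_0^te^{A_m(t-s)}\big[A_mB\zeta+BB^\dagger A_m(\hat x-x)+d\big]\,ds .$$
The contribution of $d$ lies in $\mathcal S$. At $t=t_1$, the remaining terms have norm at most $c_1\sup_{[0,t_1]}\|\zeta\|+c_2(VT+\eta)<\rho$. ∎

## V. Adaptive Reference Governor under Input-Dependent Uncertainties

### A. Design and Guarantees

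Choose $\delta$ and $T$ satisfying (7), compute $\rho$ from (10), and set
$$\tilde{\mathcal X}\triangleq\mathcal S\oplus\Omega(\rho),\qquad \tilde{\mathcal U}\triangleq K_x\tilde{\mathcal X}\oplus\Omega(\delta+\|K_x\|\eta),$$
$$\mathcal X_{\rm n}\triangleq\mathcal X\ominus\tilde{\mathcal X},\qquad \mathcal U_{\rm n}\triangleq\mathcal W\ominus\tilde{\mathcal U}. \tag{11}$$

**Assumption 3.** An admissible set $\mathcal O$ for (11) and a command $v_0$ with $(v_0,x_0)\in\mathcal O$ are known.

**Theorem 2.** *Let Assumptions 1–3 and condition (7) hold. Apply the compensator of Section IV and the RG (6) to the plant (1). Then, for every reference $r$, every allowed disturbance and noise, and all $t\ge0$,*
$$x(t)\in\operatorname{int}\mathcal X,\qquad u(t)\in\mathcal U,\qquad x(t)-x_{\rm n}(t)\in\operatorname{int}\tilde{\mathcal X},\qquad y(t)-y_{\rm n}(t)\in C\tilde{\mathcal X}.$$
*The same conclusions hold, without Assumption 3, for any command that is constant on the sampling intervals and whose nominal response satisfies (5).*

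*Proof.* The RG ensures (5), which is the only property of it that we use. Both algorithms give $u(t)\in\mathcal U$. Since $\|e(0)\|\le\eta<\rho$ and $0\in\mathcal S$, we have $x(0)\in\operatorname{int}\mathcal X$.

Let $t^*\in(0,\infty]$ be the first time at which $x$ reaches the boundary of $\mathcal X$. By Assumption 1, the solution exists and is unique up to $t^*$.

We prove (9) by induction over all $k$ with $kT<t^*$. If it holds at the earlier steps, Theorem 1 gives $e(kT)\in\tilde{\mathcal X}$. Since
$$w_k=u_{\rm n}(kT)+K_xe(kT)+K_x\nu_k,$$
it follows from (5) and (11) that $\{w_k\}\oplus\Omega(\delta)\subset\{u_{\rm n}(kT)\}\oplus\tilde{\mathcal U}\subset\mathcal W$.

If $t^*$ were finite, Theorem 1 would give $e(t^*)\in\operatorname{int}\tilde{\mathcal X}$. Together with $x_{\rm n}(t^*)\in\mathcal X_{\rm n}$, this would put $x(t^*)$ in $\operatorname{int}\mathcal X$, a contradiction. Hence $t^*=\infty$, and Theorem 1 gives the two error bounds at every time. ∎

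*Remark 2.* With $K_v=I$, the last statement of Theorem 2 also covers a nominal MPC of the kind used in [3], [4], provided that it enforces (5).

### B. Size of the Tightening

Define the *search time* and the *critical margin* by
$$\tau(\delta)\triangleq\Big(T+\frac\eta\delta\Big)\delta^{-m},\qquad \delta_*\triangleq T^{1/(m+1)}+\eta^{1/(m+2)} .$$
They are linked by
$$\frac{\tau(\delta)}{\delta}=\Big(\frac{T^{1/(m+1)}}{\delta}\Big)^{m+1}+\Big(\frac{\eta^{1/(m+2)}}{\delta}\Big)^{m+2}. \tag{12}$$

**Corollary 1.** *Under Assumptions 1 and 2, there are $\bar c,\delta_0>0$ with the following property. If $\bar c\delta_*\le\delta\le\delta_0$, then the design run at a suitable integer multiple $T'$ of $T$ satisfies (7), and*
$$\rho\le\bar c\,\delta\tau(\delta)=\bar c\big(T\delta^{1-m}+\eta\delta^{-m}\big),\qquad \tilde{\mathcal U}\subset K_x\mathcal S\oplus\Omega(2\delta).$$

*Proof.* Take $\delta_0\le\min\{1,M\}$ and write $\tau=\tau(\delta)$. Let $T'$ be the least multiple of $T$ exceeding $96\|B^\dagger\|\eta/\delta$, and discard the intermediate samples.

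Then $T'=O(\delta^m\tau)$, $N=O(\delta^{-m})$ and $\eta\le\delta^{m+1}\tau$. Hence $\theta\le\delta/48+O(\tau)$. By (12), a large $\bar c$ makes $\tau/\delta$ small enough for (7).

For every $m\ge1$ we have $R+M+\delta+N\delta/4=O(\delta^{1-m})$, so $\rho=O(\delta\tau)$. Finally, $\|K_x\|(\rho+\eta)=O(\delta\tau)$, which is at most $\delta$ for large $\bar c$. ∎

**Corollary 2.** *In the setting of Remark 1, for all sufficiently small $T$, the design can be chosen to satisfy (7) with $\rho=O(T)$ and*
$$\mathcal X_{\rm n}=\mathcal X\ominus\Omega(\rho),\qquad \mathcal U_{\rm n}\supset(\mathcal U\ominus\mathcal F)\ominus\Omega(O(T)).$$

*Proof.* Here $N=1$ and $R=M$. Take $\delta=12(1+\lambda+\|B^\dagger A\|V)T$ in (7), (10) and (11). ∎

*Remark 3.* For $L=0$, Algorithm 1 is a single projection onto $\mathcal U$, that is, a saturated integral sliding-mode law of the type in [14].

For comparison, fix the uncertainty bounds and the predictor matrix $A_e$ in [1], and use a common filter bandwidth $k_f$. By [1, Theorem 3], input $j$ is tightened beyond its uncertainty bound by $\gamma_2+\sum_i|K_x[j,i]|\tilde\rho^i$, in the notation of that paper. For small $T$, the feedthrough of $\mathcal C(s)B^\dagger(sI-A_e)$ gives $\gamma_2\ge ck_fT$ with some $c>0$. If $K_x(sI-A_m)^{-1}B\not\equiv0$, evaluating $\mathcal G_{xm}$ at one fixed frequency shows that the sum is at least $c/(1+k_f)$ for some $j$. That excess is therefore at least $c\sqrt T$ for every $k_f$.

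## VI. Lower Bounds on the Constraint Tightening

In this section, a *controller* is any deterministic rule that maps $\hat x_0,\dots,\hat x_k$ to a measurable $\mathcal U$-valued input on $[kT,(k+1)T)$. It may know the entire nominal motion and need not use a zero-order hold. An uncertainty is *allowed* if it satisfies Assumptions 1 and 2.

**Assumption 4.** The data satisfy $\mathcal D=\{0\}$, $l>0$, $L>1$ and $b\ge\operatorname{diam}\mathcal U$. The set $\mathcal W$ is a polytope with $\Omega(r_0)\subset\mathcal W\subset\mathcal U$ for some $r_0>0$. It has a vertex $a\in\operatorname{int}\mathcal U$ such that
$$A\bar x+Ba=0,\qquad K_x\bar x+K_v\bar v=a$$
for some $\bar x\in\operatorname{int}\mathcal X$ and some $\bar v$.

The last condition says that the authority limit can be reached at steady state. For $0<\delta\le r_0$, scaling this equilibrium gives the nominal motion
$$x_{\rm n}\equiv(1-\delta/r_0)\bar x,\qquad u_{\rm n}\equiv(1-\delta/r_0)a\in\mathcal W\ominus\Omega(\delta). \tag{13}$$

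**Theorem 3.** *Under Assumption 4, there are $c,\bar c,\delta_0>0$, independent of $T$ and $\eta$, such that the following holds for every $\delta\in(0,\delta_0]$ and every controller started at $x(0)=x_{\rm n}$ from (13).*

1. *If $\tau(\delta)\le1$, some allowed uncertainty and noise give $\sup_t\|e(t)\|\ge c\,\delta\tau(\delta)$.*
2. *If $\tau(\delta)\ge\bar c\delta$, some allowed uncertainty and noise give $\sup_t\|e(t)\|\ge c\,\delta$.*
3. *In case 2, suppose also that $\xi^\top A=\lambda_0\xi^\top$ with $\lambda_0\ge0$, and that $a$ is the unique maximizer of $\xi^\top Bw$ over $w\in\mathcal W$. Then the state can be made unbounded, so that (2) fails.*

The proof uses an actuator that saturates just short of $a$, except near a few inputs that the controller cannot locate.

### A. A Family of Allowed Uncertainties

Throughout, $\delta_0\le r_0/4$ is decreased as needed. Let $p$ be a unit vector for which $a$ uniquely maximizes $p^\top w$ over $\mathcal W$. In case 3, rescale $\xi$ and take $p=B^\top\xi$. Put
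$$a_\delta\triangleq(1-2\delta/r_0)a,\qquad H\triangleq a-a_\delta,\qquad h\triangleq\|H\|=2\|a\|\delta/r_0 .$$
Let $\Pi$ be the Euclidean projection onto the convex hull of $a_\delta$ and the vertices $a'\ne a$ of $\mathcal W$. For small $\delta$, the point $a_\delta$ maximizes $p^\top w$ on this hull. Since $p^\top a\ge r_0$,
$$p^\top\big(\Pi(u)-u_{\rm n}\big)\le-\delta,\qquad\forall u\in\mathcal U. \tag{14}$$

Fix $s>0$ with $a+sp\in\operatorname{int}\mathcal U$. By continuity, there is a cube $Q\subset\mathcal U$ around this point, independent of $\delta\le\delta_0$, on which $(u-a_\delta)^\top(a'-a_\delta)<0$ for all vertices $a'\ne a$. Thus $\Pi\equiv a_\delta$ on $Q$, and $Q$ contains none of the $a'$.

Place in $Q$ three groups of $J$ open balls, all disjoint and of radius $h/(L-1)$. This is possible with $J\ge c_0\delta^{-m}$ and $J>4n$, for a constant $c_0>0$. Let $\psi_i$ equal $1$ at the center of ball $i$, decrease linearly with distance to $0$ at its boundary, and vanish outside it. Consider
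$$g(t,u)=\Pi(u)+H\sum_i\beta_i(t)\psi_i(u). \tag{15}$$

**Lemma 4.** *Suppose that each $\beta_i$ takes values in $[-1,1]$ and is $(l/h)$-Lipschitz, and that at each time some $\beta_i$ equals $1$. Then $f=g-u$ is allowed.*

The next lemma shows that the bumps can be concealed for a time proportional to $\tau(\delta)$. Let $c_4\triangleq e^{\|A\|}\|B\|$.

**Lemma 5.** *There is $c_3\in(0,1]$, independent of $T$, $\eta$ and $\delta$, with the following property. Let $u^0$ be a measurable input, and let $I=[t_0,t_1]\subset[0,\infty)$ have length $|I|\le\min\{1,c_3\tau(\delta)\}$. Let $\varphi$ be a measurable $[0,1]$-valued function that vanishes outside $I$. For any one group of balls, there are coefficients $\alpha_i\in[-1,1]$, one of them equal to $1$, such that*
$$\Delta(t)\triangleq\int_0^te^{A(t-s)}BH\varphi(s)\sum_i\alpha_i\psi_i(u^0(s))\,ds$$
*vanishes outside $(t_0,t_1)$ and satisfies, for all $k$ and $t$,*
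$$\|\Delta(kT)\|\le\eta/3,\qquad \|\Delta(t)\|\le\min\{\eta+c_4hT,\ c_4h|I|\}.$$

### B. Proof of Theorem 3

Run the controller without noise on the auxiliary plant with $g=\Pi(u)$. Denote the resulting input and state by $u^0$ and $x^0$. By (4) and (14),
$$\sup_{[0,t]}\|x^0-x_{\rm n}\|\ge\delta t/c_5\quad\text{for }t\le1,\qquad c_5\triangleq\|B^\dagger\|+\|B^\dagger A\|. \tag{16}$$

Suppose that a plant (15), driven by $u^0$, has state $x^0+\Delta$ with $\|\Delta(kT)\|\le\eta$. The noise $\nu_k=-\Delta(kT)$ then reproduces the auxiliary measurements. By induction on $k$, the controller applies $u^0$ to this plant as well. This reasoning also applies on any initial time interval.

*Case 1.* Apply Lemma 5 with $I=[0,c_3\tau(\delta)]$ and $\varphi=1$ on $I$. Set $\beta_i\equiv\alpha_i$ on the chosen group and $\beta_i\equiv0$ on the others. The uncertainty is allowed by Lemma 4, and $x=x^0+\Delta$ on $I$. Hence (16) gives
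$$\sup_I\|e\|\ge c_3\delta\tau(\delta)/c_5-(\eta+c_4hT).$$
The subtracted term is $O(\eta+\delta T)=O(\delta^{m+1}\tau(\delta))$. It is at most half of the first term when $\delta_0$ is small.

*Case 2.* Let $t_w=h/l$. For $j\ge0$, let $\varphi_j$ be the trapezoidal function that equals $1$ on $[jt_w,(j+1)t_w]$ and vanishes outside $[(j-1)t_w,(j+2)t_w]$, restricted to $t\ge0$. For large $\bar c$ and small $\delta_0$, we have $3t_w\le\min\{1,c_3\tau(\delta)\}$.

Apply Lemma 5 to $\varphi_j$ and to group $j\bmod3$, obtaining $\alpha_{ji}$ and $\Delta_j$. Put $\alpha_{ji}=0$ outside that group, and set $\beta_i=\sum_j\alpha_{ji}\varphi_j$. Trapezoids assigned to the same group have supports with disjoint interiors, and the plateaus cover $[0,\infty)$. Lemma 4 therefore applies.

At most three of the $\Delta_j$ are nonzero at any time. Thus $\Delta=\sum_j\Delta_j$ satisfies
$$\|\Delta(kT)\|\le\eta,\qquad\|\Delta(t)\|\le9c_4ht_w=O(\delta^2).$$
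Consequently $x=x^0+\Delta$ for all time, and (16) with $t=1$ gives $\sup_t\|e\|\ge\delta/c_5-O(\delta^2)$.

*Case 3.* By (14), the scalar $\omega=\xi^\top(x^0-x_{\rm n})$ satisfies $\dot\omega\le\lambda_0\omega-\delta$ with $\omega(0)=0$. Hence $\omega(t)\le-\delta t$. Since $\Delta$ is bounded in case 2, $x$ is unbounded. ∎

### C. Optimal Orders

Call a pair $(\mu,\varrho)$ of positive numbers *achievable* if some multiple $T_d$ of $T$ and some controller guarantee $\sup_t\|e(t)\|\le\varrho$ for all allowed uncertainties and noise. The guarantee must hold for every nominal motion whose command is held over periods $T_d$ and which satisfies
$$x_{\rm n}(t)\in\mathcal X\ominus\Omega(\varrho),\qquad u_{\rm n}(t)\in\mathcal W\ominus\Omega(\mu),\qquad\forall t\ge0.$$
Let $\varrho^*(\mu)$ be the infimum of such $\varrho$.

**Corollary 3.** *Under Assumption 4, there are $c,\bar c,\mu_0>0$ such that, whenever $\bar c\delta_*\le\mu_0$,*
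$$c\le\frac{\varrho^*(\mu)}{T\mu^{1-m}+\eta\mu^{-m}}\le\bar c\quad\text{for }\bar c\delta_*\le\mu\le\mu_0,$$
*and $\varrho^*(\mu)\ge c\delta_*$ for $\mu\le c\delta_*$. In particular, the infimum of $\mu+\varrho$ over achievable pairs has exact order*
$$T^{1/(m+1)}+\eta^{1/(m+2)},$$
*and the design of Section V attains this order.*

*Proof.* The upper bound follows from Theorem 2 and Corollary 1 with $\delta=\mu/2$, because $\tau(\mu/2)\le2^{m+1}\tau(\mu)$.

For the lower bounds, choose $r_1>0$ such that the segment $[0,\bar x]$ lies in $\mathcal X\ominus\Omega(r_1)$. For small $\mu_0$, it suffices to consider $\varrho\le r_1$. The motion (13) then meets the tightened constraints for every $\delta\in[\mu,\delta_0]$.

If $\delta_*\le\mu\le\mu_0$, then (12) gives $\tau(\mu)\le2\mu\le1$, and case 1 of Theorem 3 applies with $\delta=\mu$. If $\mu\le c'\delta_*$, take $\delta=c'\delta_*$. For $c'\le1/2$, (12) gives $\tau(\delta)/\delta\ge(2c')^{-(m+1)}$, so case 2 applies once $c'$ is small.

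Every achievable pair thus has $\mu+\varrho\ge c\delta_*$. Conversely, $\mu=\bar c\delta_*$ is achievable with $\varrho=O(\delta_*^2)$. ∎

## VII. Flight Control Example

The F-16 model of [1, Section VI] has $\mathcal U=[-25,25]\times[-22,22]$, in degrees. Its uncertainty $f^0(t,x)$ satisfies $|f^0_1|\le2.4$ and $|f^0_2|\le0.9$ on $\mathcal X$. Suppose that the surfaces instead deliver
$$g_j=\varsigma_j\operatorname{dz}_j(u_j)+\chi_j(t,x,u)+f_j^0(t,x),\qquad j=1,2 .$$
The signs $\varsigma_j=\pm1$ are unknown, and each $\operatorname{dz}_j$ is a unit-slope dead zone of unknown half-width at most $2$. The unknown couplings $\chi_j$ are bounded by $1$ and have known Lipschitz constants.

If $\varsigma_1=-1$ and $u_1=25$, then $|g_1-u_1|>44$. Subtracting an uncertainty bound from $\mathcal U$, as in [1], would leave the empty set.

On the other hand, for each sign pattern, some vertex of $\mathcal U$ produces an effective input with those signs and with $|g_1|\ge19.6$ and $|g_2|\ge18.1$. Comparing support functions shows that Assumption 2 holds with
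$$\mathcal W=[-19.6,19.6]\times[-18.1,18.1].$$
With exact measurements, small $T$ and a feasible initial command, Theorem 2 and Corollary 1 enforce all constraints. The input margin inside $\mathcal W$ is $O(T^{1/3})$, and the state tube is $O(T^{2/3})$. This illustration is analytical, and no simulation is reported.

## VIII. Conclusion

We extended the guarantees of the $\mathcal L_1$ reference governor to input-dependent Lipschitz uncertainties with a known authority set, under noisy sampled state feedback. Under Assumption 4, the input margin and the state tube have the best orders available to deterministic controllers.

The constants in (7) are not optimized and can demand very fast sampling. The input may also cross its whole range between consecutive samples, so rate limits and actuator dynamics are not covered. The optimal orders for $0<L\le1$ are not determined here.

## Appendix: Proofs

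### A. Proof of Lemma 1

Suppose that the inclusion fails at $t$. By strict separation, continuity and compactness of $\mathcal U$, there are a unit vector $p$, a time $t'\in(t,t_1]$ and a constant $\gamma>0$ such that
$$p^\top\big(g(s,x,u)-u_{\rm n}(s)\big)\le-\gamma$$
for all $s\in[t,t']$, all $u\in\mathcal U$ and all $x$ within a fixed distance of $x_{\rm n}(s)$. For small $\sup\|e\|$, the right side of (4) then has norm at least $\gamma(t'-t)$. The left side tends to zero with $\sup\|e\|$, a contradiction. ∎

### B. Proof of Lemma 2

By (1), (8) and $B^\dagger d=0$,
$$\hat g_i=\frac1T\int_{iT}^{(i+1)T}g(t,x(t),u_i)\,dt+\frac1T\int_{iT}^{(i+1)T}B^\dagger A\big(x(t)-\hat x_i\big)\,dt+\frac{B^\dagger(\nu_{i+1}-\nu_i)}T .$$
The first term has norm at most $G$, and the last two have total norm at most $\varepsilon$. The map $t\mapsto g(t,x(t),u_i)$ is $\lambda$-Lipschitz on $[0,KT]$, and $|t-kT|\le NT$ on the interval of integration. The first term is therefore within $\lambda NT$ of $g_k(u_i)$. ∎

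### C. Proof of Lemma 3

Put $q_k=(\|z_k\|-R-\delta/2)_+$, so that $q_0=0$. For each algorithm, we find numbers $s_k\ge0$, for $k<K$, such that
$$q_{k+1}\le(q_k+s_k-\delta/8)_+,\qquad \sum_{k\text{ in one epoch}}s_k\le N\delta/8. \tag{17}$$
This suffices. Iterating the first inequality gives
$$q_k\le\max_{0\le j\le k}\sum_{i=j}^{k-1}(s_i-\delta/8).$$
In each sum, complete epochs contribute at most $0$. There are at most two incomplete epochs, each contributing at most $N\delta/8$. Hence $q_k\le N\delta/4$.

*Algorithm 1: the recursion.* Take $s_k=(2\gamma(Q_k)-\delta/8)_+$. Since $\|z_1\|\le M+\varepsilon\le R+\delta/2$, we have $q_1=0$. Now let $k\ge1$.

Each listed cube $Q$ has a label $\hat g_i-u_i$ with $k-N\le i<k$. The input $u_i$ lies in the parent of $Q$, or in $Q$ itself if $Q=\bar Q$. Lemma 2 and Assumption 1 give
$$\|u+\sigma(Q)-g_k(u)\|\le\theta+L\|u-u_i\|\le\theta+\gamma(Q),\qquad u\in Q\cap\mathcal U. \tag{18}$$
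Using Lemma 2 and (18), and then the minimality of $(Q_k,u_k)$ and (18) again,
$$\begin{aligned}\|z_{k+1}\|&\le\|z_k+u_k+\sigma(Q_k)-w_k\|+\gamma(Q_k)+2\theta\\&\le\min_{u\in\mathcal U}\|z_k+g_k(u)-w_k\|+2\gamma(Q_k)+3\theta.\end{aligned} \tag{19}$$

We claim that
$$\min_{u\in\mathcal U}\|z_k+g_k(u)-w_k\|\le\max\{R,\|z_k\|-\delta/2\}=R+q_k. \tag{20}$$
If $L=0$, the set $g_k(\mathcal U)$ is convex and so contains $\{w_k\}\oplus\Omega(\delta)$. The minimum is then at most $(\|z_k\|-\delta)_+$.

Otherwise $R=M^2/\delta\ge M$. By (9) and Assumption 2, some $u\in\mathcal U$ has $z_k^\top(g_k(u)-w_k)\le-\delta\|z_k\|$. For this $u$,
$$\|z_k+g_k(u)-w_k\|^2\le P(\|z_k\|),\qquad P(s)\triangleq s^2-2\delta s+M^2 .$$
For $s\ge R$, we have $P(s)\le s^2-\delta s\le(s-\delta/2)^2$. For $0\le s\le R$, convexity gives $P(s)\le\max\{P(0),P(R)\}\le R^2$. This proves (20).

Combining (19), (20) and $3\theta\le\delta/4$ gives $q_{k+1}\le(q_k+2\gamma(Q_k)-\delta/4)_+$. This implies the recursion in (17).

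*Algorithm 1: the sum.* If $L=0$, every $s_k$ is zero. Otherwise $m\ge2$. No cube is selected twice in an epoch, and at most $2\cdot2^{jm}$ dyadic subcubes of $\bar Q$ have diameter at least $D2^{-j}$. The $i$th largest selected cube therefore has diameter at most $D(2/i)^{1/m}$. With $N_0=2(32LD/\delta)^m\le N$, the sum over an epoch satisfies
$$\sum s_k\le\frac\delta8\sum_{i\ge1}\Big(\big(N_0/i\big)^{1/m}-1\Big)_+\le\frac\delta8\int_0^{N_0}\Big(\big(N_0/s\big)^{1/m}-1\Big)ds=\frac{\delta N_0}{8(m-1)}\le\frac{N\delta}8 .$$

*Algorithm 2.* Consider an epoch beginning at $k_0$. The set $g_{k_0}(\mathcal U)$ is an interval, so there are $u^\pm\in\mathcal U$ with $g_{k_0}(u^\pm)=w^\pm$. If a pointer $\pi^+\ge u^+$ is applied at step $k$, Lemma 2 and Assumption 1 give
$$\hat g_k\ge g_{k_0}(\pi^+)-\theta\ge w^+-L(\pi^+-u^+)-\theta .$$
Thus $s_k\le L(\pi^+-u^+)$, and the update preserves $\pi^+\ge u^+$. Symmetrically, $\pi^-\le u^-$ is preserved, so clipping never occurs. Each pointer moves monotonically through a distance of at most $D$. Hence the sum of $s_k$ over the epoch is at most $2LD\le N\delta/8$.

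If $z_k\le0$, then $\hat g_k\ge w^+-\theta-s_k$ and $w_k\le w^+-\delta$, so
$$-|z_k|+\delta-\theta-s_k\le z_{k+1}\le M+\varepsilon .$$
The case $z_k>0$ is symmetric. In both cases,
$$|z_{k+1}|\le\max\{M+\varepsilon,\ |z_k|+s_k-\delta+\theta\},$$
which implies the recursion in (17) because $\varepsilon\le\theta\le\delta/12$. ∎

### D. Proof of Lemma 4

The map $u\mapsto\Pi(u)-u$ is $1$-Lipschitz, because $\Pi$ is a projection onto a convex set. The balls are disjoint, so the second term of (15) is $(L-1)$-Lipschitz in $u$ and $l$-Lipschitz in $t$.

On $Q$, the value of $g$ lies on the segment $[(1-4\delta/r_0)a,\,a]\subset\mathcal W$. Elsewhere, $g=\Pi(u)\in\mathcal W$. Since $\mathcal W\subset\mathcal U$, we obtain $\|f\|\le\operatorname{diam}\mathcal U\le b$.

Finally, $g(t,a')=a'$ for every vertex $a'\ne a$, and $g=a$ at the center of any ball with $\beta_i(t)=1$. Thus $g(t,\mathcal U)$ contains every vertex of $\mathcal W$. ∎

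### E. Proof of Lemma 5

In each of the two cases below, we impose fewer homogeneous linear equations than there are free coefficients. We then divide a nonzero solution by its entry of largest modulus. The equations include $\Delta(t_1)=0$, so $\Delta$ vanishes outside $(t_0,t_1)$. The bound $\|\Delta(t)\|\le c_4h|I|$ follows from $|I|\le1$ and the disjointness of the balls.

*Case $T\ge\eta/\delta$.* Here $|I|\le2c_3TJ/c_0$. Require $\Delta$ to vanish at $t_1$ and at every sampling instant in $I$. For $c_3\le c_0/(4n)$, the number of equations is at most
$$n(|I|/T+2)\le J/2+2n<J .$$
Each $t\in I$ follows a zero of $\Delta$ by at most $\min\{T,1\}$. Hence $\|\Delta(t)\|\le c_4hT$.

*Case $T<\eta/\delta$.* Here $|I|\le2c_3\eta J/(c_0\delta)$. Use only the $n+1$ balls of the group in which $u^0$ spends the least time during $I$. Their total occupation time is at most $(n+1)|I|/J$. Impose the $n$ equations $\Delta(t_1)=0$. Then, for all $t$,
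$$\|\Delta(t)\|\le\frac{c_4h(n+1)|I|}{J}\le\frac{4(n+1)c_3c_4\|a\|}{c_0r_0}\,\eta ,$$
which is at most $\eta/3$ when $c_3$ is small. ∎
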